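# Limits of Scalable Gaussian Process Regression via Subset Posterior Draws when the Bandwidth Is Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonabend-W et al. (2024) scale Bayesian kernel machine regression to large samples by splitting $n$ observations into $K$ subsets, drawing $N$ times from each subset posterior, and taking a geometric median. They recommend $K=\sqrt n$. We ask how much any replacement for the median could gain, given independent exact draws and all the exposures. We treat the core of their model: a squared exponential prior with a Gamma hyperprior, known variances, a known exposure density bounded above and below, and an $\alpha$-Hölder surface in fixed dimension $q$. For every $K$ and $N$ we find the minimax rate up to logarithmic factors. With polynomially many draws, the effective sample size is $\max(K,n/K)$. Thus $K=\sqrt n$ gives the worst possible exponent, and there no rule improves polynomially on a single subset. For $K=n^t$ with $0<t<1$, the full-data rate requires stretched-exponentially many draws, and we find the exact exponent. The lower bound persists with continuous confounders, unknown variances, and exposure selection with light-tailed slabs.

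## 1 Introduction

The health effects of environmental mixtures are often small and nonlinear, so estimating them takes both flexible models and large samples. Bayesian kernel machine regression (Bobb et al., 2015) supplies the flexibility, at a cost cubic in the sample size. Sonabend-W et al. (2024), henceforth SW, reduce this cost by fitting the model to $K$ random subsets of size $m=n/K$. They then merge the draws by the median of Minsker et al. (2017).

Their convergence proof rests on van der Vaart and van Zanten (2009). Up to logarithms, it yields the rate $m^{-\alpha/(2\alpha+q)}$ of one subset, whereas the full-data rate is $n^{-\alpha/(2\alpha+q)}$. One might expect a better merging step to close this gap, since the exact subset posteriors determine the full posterior (Neiswanger et al., 2014).

The closest negative results concern particular merging steps. In the white noise model, Szabó and van Zanten (2019) show that naive averaging and products of experts are suboptimal, and that locally tuned hyperparameters spoil otherwise optimal methods. Hadji et al. (2022) prove that naive averaging fails in regression, and obtain optimal rates with adjusted posteriors tuned to a known smoothness. Szabó et al. (2023) obtain adaptation by splitting the data spatially. Lower bounds over all procedures are available under bit constraints (Zhu and Lafferty, 2018), but they do not constrain function-valued draws. Maciazek (2026) bounds the privacy loss from such draws when the hyperparameters are fixed.

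This paper keeps the subset posteriors of SW, including their learned bandwidth, and optimizes over all merging rules. The upper and lower bounds match up to logarithms for every number of subsets and draws. The answer is not monotone in $K$. A subset posterior may smooth away a fine feature of the surface, yet one draw from it still gives an unbiased estimate of the sum of its responses. Together with the exposures, the $K$ sums are worth $K$ observations. We show that polynomially many further draws add only logarithmic factors.

## 2 Method

### 2.1 Semi-parametric Regression

The observations are independent and identically distributed, with

$$Y_i=X_i^\top\beta^0+h_0(Z_i)+\xi_i,\qquad \xi_i\sim N(0,1).$$

Here $X_i\in\mathbb R^p$ are confounders, $Z_i\in[0,1]^q$ are exposures, and $\xi_i$ is independent of both. The *core model* omits the confounders.

### 2.2 Prior Specification

In the core model the noise variance is known, and the prior $\Pi$ is

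$$h\mid A\sim \mathrm{GP}\big(0,\exp\{-A^2|z-z'|^2\}\big),\qquad A^q\sim\text{Gamma}.$$

In the *full model*, $\beta$ has a flat prior, the noise precision $\sigma^{-2}$ and the amplitude $\lambda$ have Gamma priors, and

$$h\mid\sigma,\lambda,\mathbf r\sim \mathrm{GP}\Big(0,\lambda\sigma^2\exp\Big\{-\sum_j r_j(z_j-z_j')^2\Big\}\Big).$$

The parameters $\beta,\sigma,\lambda,\mathbf r$ are independent a priori. No prior depends on $n$.

### 2.3 Estimation on Subsets

The sample is split at random into $K$ subsets of size $m=n/K$. The sketching matrices of SW multiply the responses and fitted values by $\sqrt K$, and the noise variance by $K$. These factors cancel, so each subset posterior is the ordinary posterior given $m$ observations.

Within a subset, let $y$ be the response vector, and let $\mathbf g$ list the values of a function $g$ at the exposures. Let $G_A$ be the kernel matrix, which is almost surely invertible. Conditioning on the exposures is implicit. In the core model,

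$$\mathbf h\mid A,y\sim N(S_Ay,S_A),\qquad S_A=G_A(I+G_A)^{-1}.\tag{1}$$

A **combination rule** is any measurable, possibly randomized, function of all the covariates, the partition, and $N$ independent draws from each subset posterior. A draw contains every parameter and the entire function $h$. The rule does not see the responses. Sampling from the empirical median posterior of SW is one such rule.

### 2.4 Combining Draws via Response Sums

Let $v\in\mathbb C^m$ depend only on $A$ and the exposures. By (1), the statistic $T(v)=v^\top(I+G_A^{-1})\mathbf h$ satisfies

$$E\{T(v)\mid A,y\}=v^\top y,\qquad \operatorname{Var}\{T(v)\mid A,y\}=|v|^2+v^*G_A^{-1}v.\tag{2}$$

Write $\chi_\omega(z)=e^{\mathrm i\omega\cdot z}$ and $\Omega_M=\pi\{-M,\dots,M\}^q$. Put $F(z)=(\chi_\omega(z))_{\omega\in\Omega_M}$, a vector of length $\bar M=(2M+1)^q$. We use (2) to estimate the sums

$$s_k=\sum_{i=1}^mY_{ki}F(Z_{ki}),\qquad k=1,\dots,K.$$

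These sums also carry information about frequencies outside $\Omega_M$. Let $\mathcal T_J$ be the real trigonometric polynomials with frequencies in $\Omega_J$, where $J$ may far exceed $M$. Let $\varphi$ belong to an orthonormal basis of $\mathcal T_J$ in $L_2(P_Z)$. For two subsets $k,k'$, define

$$u=E\{\varphi(Z)F(Z)\},\qquad U=\sum_{i=1}^m\{\varphi(Z_{ki})F(Z_{ki})-u\},$$

$$\hat\vartheta_\varphi=\frac{\operatorname{Re}\{U^*(s_k-s_{k'})+u^*s_{k'}\}}{m\bar M}.\tag{3}$$

The **moment rule** averages (3) over $\lfloor K/2\rfloor$ disjoint pairs, and uses the result as the coefficient of $\varphi$. For $M=0$ this is a form of regression on aggregated responses (see, for example, Zhang et al., 2020).

## 3 Theoretical Results

Fix $q\ge1$, $\alpha>0$, and a ball $\mathcal H$ about zero in the Hölder space $C^\alpha[0,1]^q$. Assume that $Z$ has a fixed density $f_Z$, bounded away from zero and infinity. Rules may use $\mathcal H$ and $f_Z$. Define

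$$\kappa=\max(q,3/2),\qquad D=\{\log(nN)\}^{\kappa},$$

$$n_*=\min\Big\{n,\ \max\big(m,\ KD,\ D^{1+2\alpha/q}\big)\Big\},\qquad \epsilon_*=n_*^{-\alpha/(2\alpha+q)}.$$

**Theorem 1.** *In the core model there is a constant $C$ such that the following hold for all sequences $K=K_n$ dividing $n$ and $N=N_n\ge1$.*

*(a) Every combination rule satisfies*
$$\sup_{h_0\in\mathcal H}P\{\|\hat h-h_0\|_2>\epsilon_*(\log n)^{-C}\}\to1.$$

*(b) Some combination rule satisfies*
$$\sup_{h_0\in\mathcal H}P\{\|\hat h-h_0\|_2>\epsilon_*(\log n)^{C}\}\to0.$$

*(c) For $K\ge2$, the moment rule with $M=0$, $J=\lceil K^{1/(2\alpha+q)}\rceil$ and one draw per subset satisfies*
$$\sup_{h_0\in\mathcal H}E\|\hat h-h_0\|_2^2\le CK^{-2\alpha/(2\alpha+q)}.$$

The proofs are in the supplementary materials. Informally, $N$ draws reveal about $D$ linear statistics of a subset's responses when the signal is too weak for that subset to fit. The three terms in the maximum then correspond to fitting one subset, pooling the $KD$ statistics, and estimating the lowest $D$ frequencies directly.

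The exponent $\kappa$ has two sources. At bounded $A$, the draws resolve polynomials of degree about $\log N$. Rare draws have $A$ near $(\log N)^{1/q}$, and these resolve frequencies up to about $(\log N)^{1/q+1/2}$. The second effect is the larger one only when $q=1$.

Substitution in Theorem 1 gives the following.

**Corollary 1.** *In the core model, let $K\asymp n^t$ with $0<t<1$.*

*(i) If $N$ is at most polynomial in $n$, the optimal rate is, up to logarithms,*
$$n^{-\max(t,\,1-t)\,\alpha/(2\alpha+q)}.$$
*One draw per subset attains it. The exponent is uniquely worst at $t=1/2$.*

*(ii) If $\log N\asymp n^s$, the full-data rate is attainable up to logarithms if and only if*
$$s\ \ge\ \frac{1}{\max(q,3/2)}\,\min\Big\{1-t,\ \frac{q}{2\alpha+q}\Big\}.$$

In particular, for $K\le\sqrt n$ and polynomial $N$, the exponent of the single-subset rate cannot be improved by a sharper analysis of the median or by any replacement for it. The next theorem extends this obstruction to the model with nuisance parameters and exposure selection.

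**Theorem 2.** *In the full model, let $m>p$, and let $X$ be bounded with a conditional Lebesgue density given $Z$. Suppose that, for some $c,C>0$,*
$$\Pi\big(\max_j r_j^{q/2}>x\big)\le Ce^{-cx}\qquad\text{for all }x>0.$$
*Then Theorem 1(a) holds, even if the rule is told that $\beta^0=0$ and that the true noise variance is one.*

The tail condition covers the isotropic prior of SW. It also covers spike-and-slab priors whose slab is bounded or makes $r_j^{q/2}$ Gamma distributed.

The lower-bound proofs use only that the loss is a pseudometric equivalent to $L_2$ on $\mathcal H$. They therefore also apply to the distance between a merged posterior and $\delta_{h_0}$ in the kernel metric of SW. That kernel is the $L_2$ inner product of the densities $p_h$ of $(Z,Y)$, and

$$\|p_h-p_{h'}\|_2^2=\pi^{-1/2}\int f_Z^2\,\{1-e^{-(h-h')^2/4}\}\asymp\|h-h'\|_2^2\quad\text{on }\mathcal H.$$

## 4 Discussion

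At $K=\sqrt n$ with polynomially many draws, the worst-case loss occurs before the merging step. Avoiding it requires changing the split, the local posteriors, or the information that each subset reports. The recovery for $K>\sqrt n$ is proved for the moment rule, and is no argument for using the median with more subsets.

The results have several limitations. They are worst-case statements over Hölder balls, so they do not conflict with the simulations of SW, which use a very smooth surface. The logarithmic factors grow with $q$ and are too large to give numerical conclusions about their birthweight analysis. The draws are exact and independent. The upper bounds are proved only for the core model, and they use the Hölder class and the exposure density.

---

# Supplementary Materials

Throughout, $\ell=\log n$, $L=\log(nN)$, and $n$ is large. Constants $c,C$ may change from line to line, but do not depend on $n,K,N$ or $h_0\in\mathcal H$. Within a subset we write $y=\mu+\xi$, where $\mu=\mathbf h_0$.

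## A Preliminary Results

The kernel matrix is $G_A=E\,\boldsymbol\chi_\omega\boldsymbol\chi_\omega^*$ with $\omega\sim N(0,2A^2I)$. The reproducing kernel norm on $\mathbb R^q$ is

$$\|g\|_A^2=c_qA^q\int|\hat g(\omega)|^2e^{|\omega|^2/(4A^2)}\,d\omega .$$

Gaussian integration gives $\Pi(dA\mid y)\propto B_A\,\Pi(dA)$, where

$$B_A=\det(I+G_A)^{-1/2}e^{y^\top S_Ay/2},\qquad |y|^2-y^\top S_Ay=Q_A:=\min_g\{|y-\mathbf g|^2+\|g\|_A^2\}.$$

Let $P_d$ project $\mathbb R^m$ onto the evaluations of polynomials of degree less than $d$. Its rank is at most $d^q$. Put $t_{d,A}=\operatorname{tr}\{(I-P_d)G_A\}$.

**Lemma 1.** *For every design,*

1. $t_{d,A}\le Cm\exp\{-c\min(d,d^2/A^2)\}$;
2. $y^\top S_Ay\le2|P_dy|^2+2|y|^2t_{d,A}$;
3. $E\{|(I-P_d)\mathbf h|^2\mid A,y\}\le(1+|y|^2)\,t_{d,A}$;
4. $\log\det(I+G_A)\le d^q\log(1+m)+t_{d,A}$.

*In particular, for $A\ge1$, taking $d=\lceil CA\ell\rceil$ gives $t_{d,A}\le n^{-5}$ and $\log\det(I+G_A)\le CA^q\ell^{q+1}$.*

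*Proof.* We have $t_{d,A}=E|(I-P_d)\boldsymbol\chi_\omega|^2$. If $|\omega|_1\le d/e^2$, the Taylor remainder of $\chi_\omega$ on the cube is at most $|\omega|_1^d/d!\le e^{-d}$. The complementary event has probability at most $Ce^{-cd^2/A^2}$. This proves part 1.

Parts 2 and 3 follow from (1), $S_A\preceq I$, and $S_A^2\preceq S_A\preceq G_A$. For part 4, the largest $d^q$ eigenvalues of $G_A$ are at most $m$, and the others sum to at most $t_{d,A}$. ∎

The next lemma is the existence of the multivariate $t$ scatter functional (Kent and Tyler, 1991). It lets us handle polynomials whose leverage is very large near the boundary.

**Lemma 2.** *Let $V$ be a $d_V$-dimensional space of bounded random variables whose nonzero members are almost surely nonzero. If $\gamma\ge2d_V$, then $V$ has a basis $\phi$ such that $w=(1+|\phi|^2)^{-1}$ satisfies*
$$E(w\phi\phi^\top)=I/\gamma,\qquad E(1-w)=E(w|\phi|^2)=d_V/\gamma .$$

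*Proof.* Take any basis $\phi_0$. By compactness, there is $c_V>0$ with $P\{(x^\top\phi_0)^2\ge c_V\}\ge3/4$ for all unit vectors $x$. For a positive definite matrix $\Theta$ with extreme eigenvalues $\lambda_-\le\lambda_+$,

$$\gamma E\log(1+\phi_0^\top \Theta\phi_0)-\log\det \Theta\ \ge\ \tfrac32d_V\log(1+c_V\lambda_+)-(d_V-1)\log\lambda_+-\log\lambda_- .$$

The left side therefore has compact sublevel sets and attains its minimum. At a minimizer,
$$\Theta^{-1}=\gamma E\{\phi_0\phi_0^\top/(1+\phi_0^\top \Theta\phi_0)\}.$$
Set $\phi=\Theta^{1/2}\phi_0$, and take traces for the second identity. ∎

## B Proof of Theorem 1(a)

**Step 0: the test functions.** Put

$$J=\big\lceil(n_*\ell^{\,q+2+4\alpha})^{1/(2\alpha+q)}\big\rceil,\qquad \tau=cJ^{-\alpha}.$$

Since $\sqrt n\le n_*\le n$, we have $J^q\le n$ and $n^{-1}\le\tau^2\le n^{-c}$. Take a nonzero smooth $\psi$ supported in $(0,1)^q$ with $|\psi|\le1$. For independent uniform signs $\theta_j$, let

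$$h_\theta(z)=\tau\sum_{j\in\{0,\dots,J-1\}^q}\theta_j\,\psi(Jz-j).$$

For small $c$, every $h_\theta$ lies in $\mathcal H$. In this section $h_0=h_\theta$, and probabilities include the randomness of $\theta$.

The $\theta$ for which $h_\theta$ lies in a given $L_2$ ball of radius $c'\tau$, with $c'$ small, fit in a Hamming ball of radius $J^q/4$. That ball has probability at most $e^{-J^q/8}$. Fano's inequality for neighborhoods (Duchi and Wainwright, 2013) then gives, for any estimator based on data $\mathcal D$,

$$P(\|\hat h-h_\theta\|_2\le c'\tau)\le 8\{I(\theta;\mathcal D)+\log2\}/J^q.\tag{4}$$

The full sample has information at most $n\tau^2/2$. If $n_*\ge n/\ell^2$, this is $o(J^q)$ and we are done. Otherwise $n_*$ equals the maximum in its definition, and

$$m\ge D\ell^2,\qquad J^q\ge D\ell^2,\qquad J^{2\alpha+q}\ge\ell^{q+2}\max(m,KD).\tag{5}$$

Assume (5) from now on. For constants $C_1$ and then $C_2$, to be chosen large, set

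$$a=(C_1L)^{1/q},\qquad d=\lceil C_2(L+a\sqrt L)\rceil .$$

Then $d^q\le CD$, because $\kappa=\max(q,1+q/2)$.

**Step 1: large values of $A$ are never drawn.** Fix a subset. With probability $1-O(n^{-3})$, each of the $J^q$ cells contains at most $C(m/J^q+\ell)$ of its exposures. Condition on such a design. The bumps have disjoint supports, so Cauchy–Schwarz and (5) give

$$Ee^{x^\top\mu}\le e^{\eta_0|x|^2/2},\qquad \eta_0=C\tau^2(m/J^q+\ell)\le\eta:=\ell^{-q-1}.\tag{6}$$

Thus $y$ is sub-Gaussian with variance proxy $1+\eta$. Linearizing with an independent standard Gaussian vector $g$, as in Hsu et al. (2012), gives for $0\preceq S\prec I$

$$E\exp\Big\{\frac{y^\top Sy}{2(1+\eta)}\Big\}=E\exp\Big\{\frac{g^\top S^{1/2}y}{\sqrt{1+\eta}}\Big\}\le\det(I-S)^{-1/2}.\tag{7}$$

Apply (7) to $I/2$ and to each $P_j/2$. With probability $1-O(n^{-3})$,

$$|y|^2\le Cn,\qquad |P_jy|^2\le C(j^q+\ell)\quad\text{for all }j\ge1 .$$

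Let $\mathcal E$ be the intersection of this event with the design event. On $\mathcal E$, Lemma 1 gives $y^\top S_Ay\le CA^q\ell^q$ for all $A\ge1$. Since $\det(I-S_A)=\det(I+G_A)^{-1}$, applying (7) to $S_A$ yields

$$E(1_{\mathcal E}B_A)\le\exp(C\eta A^q\ell^q)=\exp(CA^q/\ell).\tag{8}$$

For $A\le1/n$ we have $t_{1,A}\le mqA^2\le q$, so $B_A\ge cm^{-1/2}$. Hence $\int B_A\,\Pi(dA)\ge n^{-C}$ for every $y$. Integrating (8) against the Gamma tail, and taking $C_1$ large, gives

$$E\{1_{\mathcal E}\,\Pi(A>a\mid y)\}\le n^Ce^{-ca^q}\le e^{-3L}.\tag{9}$$

**Step 2: the draws can be simulated from $P_dy$.** Let
$$\mathcal F=\{(A,h):|(I-P_d)\mathbf h|\le e^{-4L}\}.$$
For $C_2$ large, Lemma 1 gives $E\{|(I-P_d)\mathbf h|^2\mid A,y\}\le e^{-11L}$ on $\mathcal E$, for all $A\le a$. With (9), this implies $E\{1_{\mathcal E}\Pi(\mathcal F^c\mid y)\}\le2e^{-3L}$.

Define a probability measure by

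$$d\tilde\Pi\ \propto\ 1_{\mathcal F}\exp\{(P_dy)^\top\mathbf h-|\mathbf h|^2/2\}\,d\Pi .$$

It depends only on the exposures and $P_dy$. On $\mathcal F$, its exponent differs from that of the posterior by at most $|y|e^{-4L}$. Therefore, on $\mathcal E$,

$$\|\tilde\Pi-\Pi(\cdot\mid y)\|_{\rm TV}\le\Pi(\mathcal F^c\mid y)+Ce^{-3L}.$$

All $KN$ draws can thus be coupled to simulated draws, with failure probability $O(Kn^{-3}+KNe^{-3L})=o(1)$. It remains to apply (4) with $\mathcal D$ consisting of the exposures and the $K$ vectors $P_dy$.

**Step 3: the information in $\mathcal D$.** Apply Lemma 2 to the polynomials in $Z$ of degree less than $d$, with $\gamma=m/(40\ell)$. This is allowed by (5), since $d_V\le CD$.

In a given subset, let $\Phi$ have rows $\phi(Z_i)^\top$. The matrices $w_i\phi_i\phi_i^\top$ are independent and positive semidefinite, have norm at most one, and have expected sum $40\ell I$. The matrix Chernoff inequality (Tropp, 2012) gives

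$$\Phi^\top\Phi\succeq\sum_iw_i\phi_i\phi_i^\top\succeq20\ell I,\tag{10}$$

except with probability $d_Ve^{-40\ell/8}\le n^{-4}$.

Put $b(\theta)=mE_Z(wh_\theta\phi)$, which has norm at most $m$ and is the same for all subsets. Round its coordinates to multiples of $n^{-2}$, and call the result $W$. The entropy of $W$ is at most $CD\ell$.

Let $\bar\mu=\Phi(\Phi^\top\Phi)^{-1}W$ when (10) holds, and $\bar\mu=0$ otherwise. Under (10), with products of vectors taken coordinatewise,

$$P_d\mu-\bar\mu=P_d\{(1-\mathbf w)\mu\}+\Phi(\Phi^\top\Phi)^{-1}\{\Phi^\top(\mathbf w\mu)-W\}.$$

For each $\theta$, Lemma 2 gives

$$E|(1-\mathbf w)\mu|^2\le m\tau^2d_V/\gamma,\qquad E|\Phi^\top(\mathbf w\mu)-b(\theta)|^2\le m\tau^2d_V/\gamma .$$

Also $\|\Phi(\Phi^\top\Phi)^{-1}\|\le1$ under (10). Rounding and the failure of (10) contribute $O(n^{-3})$. Hence

$$E|P_d\mu-\bar\mu|^2\le C\tau^2D\ell.\tag{11}$$

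Given $\theta$ and the exposures, the $K$ vectors $P_dy$ are independent, with laws $N(P_d\mu,P_d)$. The laws $N(\bar\mu,P_d)$ depend on $\theta$ only through $W$. Using them as reference laws for the mutual information given $W$, we obtain

$$I(\theta;\mathcal D)\le CD\ell+\tfrac K2E|P_d\mu-\bar\mu|^2\le CD\ell(1+K\tau^2).$$

This is $o(J^q)$ by (5), so (4) completes the proof. ∎

## C Proof of Theorem 1(b) and (c)

Lemmas 3–5 recover the sums $s_k$ from the draws. Lemma 6 turns the sums into estimators, and Lemma 7 treats a single subset. All probability statements are uniform over $\mathcal H$.

**Lemma 3.** *For all $A>0$ and $\omega\in\mathbb R^q$,*
$$\mathbf 1^\top G_A^{-1}\mathbf 1\le m,\qquad \boldsymbol\chi_\omega^*G_A^{-1}\boldsymbol\chi_\omega\le2^{q/2}m\,e^{|\omega|^2/(2A^2)}.$$

*Proof.* Vybíral (2020, Corollary 2) shows that the entrywise square of any real $m\times m$ correlation matrix dominates $\mathbf 1\mathbf 1^\top/m$. The matrix $G_A$ is the entrywise square of $G_{A/\sqrt2}$, which proves the first bound.

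Since $|x|^2\le2|x-\omega|^2+2|\omega|^2$, the $N(0,2A^2I)$ density is at least $c_\omega=2^{-q/2}e^{-|\omega|^2/(2A^2)}$ times the $N(\omega,A^2I)$ density. Therefore

$$G_A\succeq c_\omega\operatorname{diag}(\boldsymbol\chi_\omega)\,G_{A/\sqrt2}\operatorname{diag}(\boldsymbol\chi_\omega)^*\succeq c_\omega\boldsymbol\chi_\omega\boldsymbol\chi_\omega^*/m.\qquad∎$$

**Lemma 4.** *(i) If $|y|\le n$, then $\Pi(A\ge n^{-2}\mid y)\ge c$.*

*(ii) Let $q=1$, and let $a$ be an integer with $1\le a\le m/\ell^4$. With probability at least $1-n^{-2}$,*
$$\Pi(A\ge a\mid y)\ge e^{-Ca\ell^8}.$$

*Proof.* (i) For $A\le2n^{-2}$ we have $\|G_A-\mathbf 1\mathbf 1^\top\|\le4qn^{-3}$. So $\log B_A$ varies by at most $C(m+|y|^2)n^{-3}=o(1)$ on this range. The prior mass of $[n^{-2},2n^{-2}]$ is at least a constant times that of $[0,n^{-2}]$. The claim follows.

(ii) Put $r=\lceil\ell\rceil$ and $\delta=1/(8ar^2)$. Partition $[0,1]$ into cells of length $\delta$. Since $m\delta\ge c\ell^2$, with the stated probability every cell contains at least $cm\delta$ exposures, and $|y|^2\le Cm$.

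Fix $b\le a$, and let $f$ attain $Q_b$. Then $\|f\|_b\le|y|\le n$ and $|\mathbf f|=|S_by|\le|y|$. We will reproduce this fit at a larger inverse bandwidth, at small cost.

By Cauchy–Schwarz, a Fourier multiplier $\rho$ maps $f$ to a function bounded by $n\{E|\rho(\omega)|^2\}^{1/2}$, where $\omega\sim N(0,2b^2)$. Also $E\omega^{2j}\le(2a)^{2j}j!$. In particular,
$$\|f^{(j)}\|_\infty\le n(2a)^j\sqrt{j!}.$$

Split $[0,1]$ into $a$ equal intervals $\mathcal I$, and enlarge each by $\delta$ on both sides to get $\mathcal I^+$. On $\mathcal I^+$, the Taylor polynomial $f_{\mathcal I}$ of degree $r-1$ is within $n2^r/\sqrt{r!}\le1$ of $f$. Markov's polynomial inequality gives $\sup_{\mathcal I^+}|f_{\mathcal I}'|\le2ar^2\sup_{\mathcal I^+}|f_{\mathcal I}|$. So $|f_{\mathcal I}|$ is at least half its maximum throughout the cell of $\mathcal I$ nearest to a maximizer. Consequently

$$\sup_{\mathcal I^+}f^2\le C+\frac C{m\delta}\sum_{Z_i\in \mathcal I}f(Z_i)^2,\qquad\text{and so}\qquad\int_{-\delta}^{1+\delta}f^2\le C\ell^2 .$$

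For $A\in[a\ell^4,2a\ell^4]$, let $k$ be the higher-order kernel with $\hat k(\omega)=1-(1-e^{-\omega^2/A^2})^r$. Put $g=(f1_{[-\delta,1+\delta]})*k$. We use three properties of $k$.

- Since $0\le\hat k\le re^{-\omega^2/A^2}$, Plancherel's theorem gives $\|g\|_A^2\le CA\ell^4$.
- Since $|1-\hat k|\le(\omega/A)^{2r}$, we have $\|f-f*k\|_\infty\le n(8r/\ell^8)^r\le n^{-2}$.
- The kernel is a signed combination of centered normal densities, with variances at most $2r/A^2$ and total absolute weight at most $2^r$. Hence $\int_{|x|>\delta}|k|\le2^{r+1}e^{-A^2\delta^2/(4r)}\le n^{-3}$.

It follows that $|f-g|\le2n^{-2}$ on $[0,1]$, and so $Q_A\le Q_b+CA\ell^4$. By Lemma 1, $B_A\ge e^{-Ca\ell^8}B_b$. This holds for all $b\le a$ and all $A\in[a\ell^4,2a\ell^4]$. That interval has prior mass at least $e^{-Ca\ell^4}$, which proves (ii). ∎

**Lemma 5.** *Let $L'=\min(\log N,m^{1/\kappa})$, and suppose $L'\ge\ell^{10}$. There is an integer $M$ with $L'^\kappa\ell^{-C}\le M^q\le m$, and there are estimates $\tilde s_k$ computed from the draws and exposures, such that*
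$$P\big(\max_k|\tilde s_k-s_k|\le1/n\big)\to1 .$$

*Proof.* We may assume that $|y|\le n$ and that the conclusions of Lemma 4 hold in every subset.

*Case $q=1$.* Take $a=\lfloor L'/\ell^9\rfloor$ and $M=\lfloor a\sqrt{L'}/(2\pi)\rfloor$. Retain the draws with $A\ge a$. For $\omega\in\Omega_M$, Lemma 3 and (2) show that $T(\boldsymbol\chi_\omega)$ is conditionally unbiased for $\boldsymbol\chi_\omega^\top y$, with variance at most $3me^{L'/8}\le e^{L'/4}$.

*Case $q\ge2$.* Take $M=\lfloor L'/\ell^2\rfloor$, so that $M^2\le n$. Retain the draws with $A\ge n^{-2}$. We synthesize each wave from very slow waves, as in the classical construction of superoscillations. For $\omega\in\Omega_M$, put $t=n^{-7}$, $j_0=\lceil e^2\pi qM\rceil$, and

$$g(z)=\sum_{j<j_0}\frac1{j!}\Big(\frac{e^{\mathrm it\omega\cdot z}-1}{t}\Big)^j .$$

On the cube, the quantity in parentheses has nonpositive real part and modulus at most $\pi qM$. It is within $t(\pi qM)^2/2$ of $\mathrm i\omega\cdot z$. Hence
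$$|g-\chi_\omega|\le CtM^2+e^{-j_0}\le Cn^{-6}.$$

The function $g$ is a combination of the waves $\chi_{jt\omega}$ with $j<j_0$, and these satisfy $|jt\omega|\le n^{-2}\le A$. Its coefficients have absolute sum at most $e(2/t)^{j_0}\le e^{CL'/\ell}$. By Lemma 3 and (2), $T(\mathbf g)$ estimates $\boldsymbol\chi_\omega^\top y$ with conditional bias at most $n^{-4}$ and variance at most $e^{L'/4}$.

*Both cases.* Each draw is retained with probability at least $e^{-L'/8}$. So, with probability tending to one, every subset retains at least $e^{3L'/4}$ draws. Average the statistics over the retained draws. Given the data and all drawn values of $A$,
$$E|\tilde s_k-s_k|^2\le\bar M(e^{-L'/2}+n^{-8})\le Cn^{-7}.$$
Markov's inequality and a union bound finish the proof. ∎

Say that a rule has *effective size* $n'$ if its $L_2$ error is $O_P(n'^{-\alpha/(2\alpha+q)})$, uniformly over $\mathcal H$.

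**Lemma 6.** *Given the sums $s_k$, or the estimates of Lemma 5:*

*(i) for $K\ge2$, the moment rule with a suitable $J$ has effective size $K\min(m,\bar M)$;*

*(ii) a ridge rule has effective size $\min(n,M^{2\alpha+q})$, for $M\ge1$.*

*Moreover, Theorem 1(c) holds.*

*Proof.* Extend $h_0$ to a Hölder function of period 2. By Jackson's theorem, it is uniformly within $CJ^{-\alpha}$ of an element of $\mathcal T_J$ whose Fourier coefficient vector has norm at most $C$.

(i) Let $U_i$ be the summands of $U$, and let $V_i=Y_{ki}F(Z_{ki})-Y_{k'i}F(Z_{k'i})$. The pairs $(U_i,V_i)$ are independent and centered. Since $|F|^2=\bar M$,
$$EU_i^*V_i=\bar M\,E(\varphi h_0)-u^*E(h_0F).$$
Hence (3) is unbiased for $E(\varphi h_0)$.

We have $E(Y^2\mid Z)\le C$ and $|u|^2\le\bar M$. Parseval's identity on $[0,2]^q$ gives $E|Yx^*F(Z)|^2\le C|x|^2$ for all $x$. Therefore

$$\operatorname{Var}\sum_iU_i^*V_i\le Cm\bar M^2,\qquad E\Big|\sum_{i\ne j}U_i^*V_j\Big|^2\le2m^2E|U_1^*V_2|^2\le Cm^2\bar M,$$

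and $\operatorname{Var}(u^*s_{k'})\le Cm\bar M$. Thus (3) has variance at most $C/\min(m,\bar M)$, and

$$E\|\hat h-h_0\|_2^2\le CJ^{-2\alpha}+\frac{CJ^q}{K\min(m,\bar M)}.$$

Optimizing $J$ proves (i) for exact sums. On the event of Lemma 5, using $\tilde s_k$ changes (3) by at most $(2|U|+|u|)/(nm\bar M)$. This bound has second moment $O(n^{-2})$, which is negligible.

For Theorem 1(c), take $M=0$ and replace $s_k$ by $T(\mathbf 1)$ from one draw. By (2) and Lemma 3, the added errors are centered given the data, with variance at most $2m$. Since $E|U|^2\le m$, the estimate (3) remains unbiased with bounded variance. The same risk bound applies.

(ii) By discarding coordinates, assume $M\le\lceil n^{1/(2\alpha+q)}\rceil$. Put $\Gamma=E(FF^*)$, $\hat b=n^{-1}\sum_ks_k$, and

$$\hat h(z)=\operatorname{Re}\{F(z)^*(\Gamma+n^{-1}I)^{-1}\hat b\}.$$

The expected coefficient vector minimizes $E|F^*x-h_0|^2+|x|^2/n$ over $x$. So the squared bias is at most $C(M^{-2\alpha}+n^{-1})$. Since $\operatorname{Cov}(\hat b)\preceq C\Gamma/n$, the integrated variance is at most $C\bar M/n$. Using $\tilde s_k$ changes $\hat b$ by at most $1/n$, and hence changes $\hat h$ by $O(n^{-1/2})$ in $L_2$. ∎

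The last lemma is the rate of van der Vaart and van Zanten (2009). We include a short proof of the uniform $L_2$ form needed here.

**Lemma 7.** *If $m\ge\sqrt n$, a rule based on one draw from one subset has effective size $m\ell^{-C}$.*

*Proof.* Each probabilistic claim below holds with probability tending to one. Let $b=m^{1/(2\alpha+q)}$. Extend $h_0$ with compact support, and apply a smooth frequency cutoff at $b$. This gives $g$ with $\|g-h_0\|_\infty\le Cb^{-\alpha}$ and $\|g\|_A^2\le Cb^q$ for $A\in[b,2b]$. Hence $Q_A\le|\xi|^2+Cb^q$ on this range.

Put $\Lambda(h)=\exp\{(|\xi|^2-|y-\mathbf h|^2)/2\}$. Its prior mean given $A$ is $\det(I+G_A)^{-1/2}e^{(|\xi|^2-Q_A)/2}$. By Lemma 1,
$$\int\Lambda\,d\Pi\ge e^{-\Delta},\qquad \Delta=Cb^q\ell^{q+1}.$$
Since $E\Lambda(h)=1$ for each $h$, the draw satisfies $A^q\le C\Delta$. It also satisfies $\Lambda(h)\ge e^{-2\Delta}$. Lemma 1 then gives $|(I-P_d)\mathbf h|\le1/n$ for $d=\lceil C\Delta^{1/q}\ell\rceil$.

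Let $P'$ project onto the span of $\mu$ and the range of $P_d$. Then

$$|\mathbf h-\mu|^2\le2\xi^\top(\mathbf h-\mu)+4\Delta\le2|P'\xi|\,|\mathbf h-\mu|+2|\xi|/n+4\Delta .$$

As $|P'\xi|^2\le Cd^q$, we obtain $|\mathbf h-\mu|^2\le b^q\ell^C$.

Take a $b^{-\alpha}$-net of $\mathcal H$ in the uniform norm, with at most $e^{Cb^q}$ elements. Output the element closest to the draw at the exposures. By Bernstein's inequality and a union bound, every element $f$ of the net satisfies $m\|f-h_0\|_2^2\le C|\mathbf f-\mu|^2+Cb^q$. The squared error of the output is therefore at most $b^q\ell^C/m$. ∎

*Proof of Theorem 1(b).* Lemma 7 and Theorem 1(c) always give effective size $\max(m,K)\ell^{-C}$. This suffices when $K=1$. It also suffices when $L'<\ell^{10}$, because then either $D\le\ell^C$ or $m\le\ell^C$.

Otherwise Lemma 5 applies, with $M^q\ge\min(D,m)\ell^{-C}$. Lemma 6(i) gives effective size $\min(n,KD)\ell^{-C}$, which suffices if $D\ge m$. If $D<m$, Lemma 6(ii) also gives $\min(n,D^{1+2\alpha/q})\ell^{-C}$. The best of these rules is determined by $(n,K,N)$, and has effective size $n_*\ell^{-C}$. ∎

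## D Proof of Theorem 2

Take $\beta^0=0$, and retain Step 0 of Section B. Put $A=\max_j\sqrt{r_j}$. Part 1 of Lemma 1 holds for the anisotropic kernel matrix $G_{\mathbf r}$, with the same proof. Enlarge the range of each $P_j$ to include the columns of the subset's confounder matrix $\mathbf X$. This adds at most $p$ to its rank and does not increase the residual trace.

**Step 1.** Let $H$ project onto the orthogonal complement of the columns of $\mathbf X$. Let $a_\sigma,b_\sigma$ be the prior shape and rate of $\sigma^{-2}$. Put

$$G=\lambda HG_{\mathbf r}H,\quad S=G(I+G)^{-1},\quad R=|Hy|^2+2b_\sigma,\quad \nu=m-p+2a_\sigma .$$

After integrating out $\beta$, $h$ and $\sigma$, the posterior of $(\lambda,\mathbf r)$ is proportional to its prior times

$$B=\det(I+G)^{-1/2}(1-y^\top Sy/R)^{-\nu/2}.$$

Since $B\ge e^{-\lambda m/2}$, we have $\int B\,d\Pi\ge n^{-C}$. Let $\zeta=A^q+\lambda$, which has an exponential prior tail. We claim that, after removing a set of probability $O(n^{-3})$ from $\mathcal E$,

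$$E(1_{\mathcal E}B)\le n^Ce^{C\zeta/\ell}\qquad\text{whenever }\zeta\ge1.\tag{12}$$

*Case $1\le\zeta\le m/\ell^{2q+4}$.* Here $m\ge\ell^{2q+4}$, so a chi-square lower tail bound lets us include $R\ge(1-\eta)\nu$ in $\mathcal E$. Because $H(I-P_j)=I-P_j$, the argument before (8) gives $y^\top Sy\le C\zeta\ell^q\le\eta R$. Therefore
$$B\le\det(I+G)^{-1/2}\exp\Big\{\frac{y^\top Sy}{2(1-\eta)^2}\Big\},$$
and (7) gives (12).

*Case $\zeta>m/\ell^{2q+4}$.* The factor $B$ is the prior predictive density of $Hy$ at $(\lambda,\mathbf r)$, divided by that at $\lambda=0$. Restricting to $\sigma^{-2}\in[1-1/m,1]$ shows that the latter is at least $c/m$ times the standard normal density. So $EB\le Cm$ when $\mu=0$.

Include in $\mathcal E$ the event $\xi^\top\mu\le|\mu|^2/2+4\ell$, which fails with probability at most $n^{-4}$. On it, the likelihood ratio of mean $\mu$ to mean zero is at most $n^4e^{m\tau^2}$. Since $\tau^2\le n^{-c}$, we have $m\tau^2\le\zeta/\ell$, and (12) follows.

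As in (9), we conclude that $E\{1_{\mathcal E}\Pi(\zeta>C_1L\mid y)\}\le e^{-3L}$ for $C_1$ large.

**Step 2.** Given $(\lambda,\mathbf r,\sigma,y)$, the vector $\mathbf h$ is $N(\Sigma Hy,\sigma^2\Sigma)$ for a matrix $\Sigma$ with $0\preceq\Sigma\preceq\lambda G_{\mathbf r}$. Given $(\lambda,\mathbf r,y)$, the precision $\sigma^{-2}$ is Gamma with shape $\nu/2$ and rate at least $b_\sigma$. By (5), $L\le n$. Thus, on $\mathcal E$, for $\zeta\le C_1L$ and $C_2$ large,

$$E\{\sigma^{-4}|(I-P_d)\mathbf h|^2\mid\lambda,\mathbf r,y\}\le n^C\operatorname{tr}\{(I-P_d)G_{\mathbf r}\}\le e^{-11L}.$$

Repeat Step 2 of Section B with $\mathcal F=\{\sigma^{-2}|(I-P_d)\mathbf h|\le e^{-4L}\}$. In the log likelihood, replace $y$ by $P_dy$ only in the cross term $\sigma^{-2}y^\top(\mathbf X\beta+\mathbf h)$. The draws can then be simulated, with failure probability $o(1)$, from the covariates and the $K$ pairs $(P_dy,\ |(I-P_d)y|)$.

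**Step 3.** Because $X$ has a conditional density, Lemma 2 applies to the span of the polynomials and the coordinates of $X$. So (11) still holds.

Given $\theta$ and the covariates, the extra statistic $|(I-P_d)y|$ is independent of $P_dy$. It has a noncentral chi law with parameter $x=(|\mu|^2-|P_d\mu|^2)^{1/2}$. The bumps are disjoint, so $|\mu|$ does not depend on $\theta$. We may therefore use the reference parameter $\bar x=(|\mu|^2-|\bar\mu|^2)_+^{1/2}$. By data processing from two Gaussian vectors, the Kullback–Leibler divergence is at most $(x-\bar x)^2/2$.

Except with probability $O(n^{-3})$, Hoeffding's inequality gives $|\mu|^2\ge c\tau^2m$. Likewise (5), (6) and the argument for (7) give
$$|P_d\mu|^2\le C\eta_0D\le C\tau^2m/\ell .$$
On these events $x\ge|\mu|/\sqrt2$, and hence $|x-\bar x|\le3|P_d\mu-\bar\mu|$. Off them, $(x-\bar x)^2\le m$.

The total information is therefore still at most $CD\ell(1+K\tau^2)=o(J^q)$, and (4) completes the proof. ∎
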